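\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\b{\boldsymbol}
\def\dd{\,\mathrm{d}}

\begin{document}

\title{Lagrange's identity and the $\ast$-inverse problem: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\ast$-Lanczos algorithm for time-ordered exponentials has to invert functions $\tilde f(t',t)\Theta(t'-t)$ with respect to a convolution-like product $\ast$. When $\tilde f$ is smooth and is annihilated in $t'$ by a linear differential operator $L$ with smooth coefficients, a theorem of Giscard and Pozza expresses the inverse through the solution of one ordinary differential equation. We give a short proof of this theorem, with two signs of the original preprint corrected, on every interval where neither $\tilde f(t,t)$ nor the leading coefficient of $L$ vanishes. The proof is a single use of Lagrange's identity, followed by uniqueness for linear differential equations. It needs neither series nor computations with Dirac delta derivatives, and it shows that the inverse is two-sided. Smooth separable functions are inverted in the same way on every interval where $\tilde f(t,t)$ has no zero. A polynomial example shows that this last condition cannot be dropped.
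\end{abstract}

\maketitle

\section{Introduction: Time-ordered exponential and $\ast$-inverses}

\subsection{Context}
Let $\mathsf A(t')$ be a square matrix depending on a time $t'$ in an interval $I\subseteq\mathbb R$. Its time-ordered exponential is the solution of
\[
\frac{\partial}{\partial t'}\mathsf U(t',t)=\mathsf A(t')\mathsf U(t',t),\qquad \mathsf U(t,t)=\mathsf{Id}.
\]
The $\ast$-Lanczos algorithm \cite{GPLanczos} evaluates $\mathsf U$ by tridiagonalizing $\mathsf A$ with respect to a non-commutative product $\ast$. Each step divides by a function of two times, so the algorithm can only proceed if this function has a $\ast$-inverse. The main theorem of Giscard and Pozza \cite[Theorem~2.1]{GP} constructs such inverses from a linear differential equation. Our aim is to prove that theorem, including its explicit formula, by a simpler argument.

\subsection{$\ast$-Product}\label{sec:product}
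The product of two generalized functions is
\begin{equation}\label{eq:product}
(f_2\ast f_1)(t',t):=\int f_2(t',\tau)f_1(\tau,t)\dd\tau,
\end{equation}
and its unit is $\delta=\delta(t'-t)$. As in \cite{GP}, we write $\Theta=\Theta(t'-t)$ for the Heaviside function, a tilde marks an ordinary function, and $\tilde f^{(i,j)}$ is the derivative of order $i$ in the first variable and $j$ in the second. A dot denotes the derivative of a function of one variable.

Fix an interval $J\subseteq I$ that is not a point. Let $C_+(J)$ be the space of smooth functions $u$ on $J$ that vanish to the left of some interior point $s$ of $J$, which may depend on $u$. A distribution $w=\tilde w(t',t)\Theta+\sum_{m=0}^{M}\tilde w_m(t')\delta^{(m)}$ with smooth coefficients maps $C_+(J)$ to itself by
\[
(w\ast u)(t')=\int_s^{t'}\tilde w(t',\tau)u(\tau)\dd\tau+\sum_{m=0}^M\tilde w_m(t')u^{(m)}(t').
\]
This action determines $w$, since $C_+(J)$ contains the test functions, and Eq.~\eqref{eq:product} is the kernel of the composition of two such maps. This reading of $\ast$ is also that of \cite{RBG,HK}. Thus $r$ is the \emph{$\ast$-inverse of $f$ on $J$} precisely when
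\[
r\ast(f\ast u)=u=f\ast(r\ast u)\qquad\text{for all }u\in C_+(J),
\]
and there is at most one such $r$.

\subsection{Known proofs}
The proof in \cite{GP} starts from a differential operator $L$ annihilating $\tilde f$ and seeks the inverse of $f=\tilde f\Theta$ in the form $x\ast L$. It expands $L\ast f$, then $x\ast L\ast f$, and finally $x\ast L$ in derivatives of $\delta$. On the way it twice moves coefficients from one time variable to the other, and it solves a triangular system for the initial values of $x$. The outcome is a left inverse.

A second route goes back to Volterra \cite{VP}. One differentiates to obtain an integral equation of the second kind and sums its Neumann series. This is done in \cite[Lemma~3.2]{GPTri} and, for the whole algebra of smooth integro-differential operators, by Haghany and Kassaian \cite{HK}. That route also covers non-separable functions, which we do not treat. However, it rests on the convergence of the series and the smoothness of its sum. It also delivers the inverse as an infinite sum of iterated integrals, so the formula of \cite{GP} would still have to be derived afterwards.

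We observe that the three expressions in that formula are the three terms of a single integration by parts: the integrand and the two boundary values in Lagrange's classical identity \cite[Chapter~3]{CL}. Existence and the formula are then obtained together. Beyond calculus, we only use the theorem that is already needed to state the result:
\begin{quote}
A linear differential system with smooth coefficients on an interval has exactly one solution with a given value at a given point. This solution is smooth on the whole interval, and a fundamental matrix is invertible at every point \cite[Chapter~3]{CL}.
\end{quote}

In \S\ref{sec:criterion} we reduce $\ast$-inversion to two identities between ordinary functions, and in \S\ref{sec:main} we prove the theorem. Separable functions are treated in \S\ref{sec:separable}, and the Green's function inverse problem in \S\ref{sec:green}.

\section{Existence and expression of $\ast$-inverses}

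A function is \emph{separable} if it can be written $\tilde f(t',t)=\sum_{i=1}^n\tilde a_i(t')\tilde b_i(t)$. If $\tilde f$ is smooth, the factors may be taken smooth. Indeed, for minimal $n$ the $\tilde b_i$ are linearly independent, so the matrix $(\tilde b_i(t_j))$ is invertible for some points $t_1,\dots,t_n$. Each $\tilde a_i$ is then a linear combination of the functions $\tilde f(\cdot,t_j)$, and the same argument applies to the $\tilde b_i$.

\subsection{A test for $\ast$-inverses}\label{sec:criterion}

\begin{lemma}\label{lem:test}
Let $f=\tilde f(t',t)\Theta$ and $r=\tilde r_{-1}(t',t)\Theta+\tilde r_0(t')\delta+\tilde r_1(t')\delta'$ have smooth coefficients on $J$, with $\tilde r_{-1}$ separable. Suppose that, for all $t\le t'$ in $J$,
\begin{gather}
\tilde r_1(t')\tilde f(t',t')=1,\label{eq:A}\\
\tilde r_1(t')\tilde f^{(1,0)}(t',t)+\tilde r_0(t')\tilde f(t',t)+\int_t^{t'}\tilde r_{-1}(t',\tau)\tilde f(\tau,t)\dd\tau=0.\label{eq:B}
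\end{gather}
Then $r$ is the $\ast$-inverse of $f$ on $J$.
\end{lemma}

\begin{proof}
Let $u\in C_+(J)$ vanish to the left of $s$, and let $R(t',t)$ be the left-hand side of Eq.~\eqref{eq:B}. The derivative of $f\ast u$ is $\tilde f(t',t')u(t')+\int_s^{t'}\tilde f^{(1,0)}(t',t)u(t)\dd t$. Exchanging the order of integration in the term with $\tilde r_{-1}$, we find
\[
\big(r\ast(f\ast u)\big)(t')=\tilde r_1(t')\tilde f(t',t')u(t')+\int_s^{t'}R(t',t)u(t)\dd t=u(t').
\]
Applied to $r\ast u$, this shows that $v:=f\ast(r\ast u)-u$ satisfies $r\ast v=0$. Write $\tilde r_{-1}(t',t)=\sum_i\tilde p_i(t')\tilde q_i(t)$ and put $z_i(t'):=\int_s^{t'}\tilde q_i(\tau)v(\tau)\dd\tau$. Then
\[
\tilde r_1\dot v=-\tilde r_0v-\sum_i\tilde p_iz_i,\qquad \dot z_i=\tilde q_iv .
\]
This is a homogeneous linear system with zero data at $s$, and $\tilde r_1$ has no zero by Eq.~\eqref{eq:A}. Hence $v=0$.
\end{proof}

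\subsection{$\ast$-inverses of solutions of a differential equation}\label{sec:main}

\begin{theorem}[Giscard--Pozza]\label{thm:main}
Let $f=\tilde f(t',t)\Theta$ with $\tilde f$ smooth on $I\times I$. Suppose that $L=\sum_{j=0}^{k+1}\tilde g_j(t')\delta^{(j)}$ has smooth coefficients and annihilates $\tilde f$, that is,
\begin{equation}\label{eq:L}
\sum_{j=0}^{k+1}\tilde g_j(t')\tilde f^{(j,0)}(t',t)=0 .
\end{equation}
Let $J\subseteq I$ be any interval on which $\tilde f(t,t)\tilde g_{k+1}(t)$ has no zero. Then $f$ has a two-sided $\ast$-inverse on $J$. If $k=0$, it is $L/\big(\tilde g_1(t')\tilde f(t',t')\big)$. If $k>0$, it is
\[
f^{\ast-1}=\tilde r_{-1}(t',t)\Theta+\sum_{m=0}^k\tilde r_m(t')\delta^{(m)},
\]
with the smooth coefficients
\[
\tilde r_{-1}(t',t):=\sum_{j=0}^{k+1}(-1)^j\tilde y_j^{(0,j)}(t',t),\qquad
\tilde r_m(t'):=\sum_{j=m+1}^{k+1}(-1)^{j-1-m}\tilde y_j^{(0,j-1-m)}(t',t').
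\]
Here $\tilde y_j(t',t):=\tilde x(t',t)\tilde g_j(t)$, and $\tilde x$ solves the differential equation in $t$
\begin{gather}
\sum_{m=0}^k\tilde h_m(t)\tilde x^{(0,m)}(t',t)=0,\label{eq:ode}\\
\tilde x^{(0,\ell)}(t',t')=0\quad(0\le\ell\le k-2),\qquad \tilde x^{(0,k-1)}(t',t')=-1/\tilde h_k(t'),\label{eq:init}
\end{gather}
whose coefficients are
\[
\tilde h_m(t):=\sum_{j=m+1}^{k+1}\sum_{\ell=m}^{j-1}\binom{\ell}{m}(-1)^\ell\tilde f^{(j-1-\ell,0)}(t,t)\,\tilde g_j^{(\ell-m)}(t).
\]
Moreover, $\tilde r_1(t')=1/\tilde f(t',t')$ and $\tilde r_m=0$ for $m\ge2$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:test}. For $k=0$, Eq.~\eqref{eq:A} is clear, and Eq.~\eqref{eq:B} is Eq.~\eqref{eq:L} divided by $\tilde g_1(t')\tilde f(t',t')$.

Let $k>0$. Since $\tilde h_k(t)=(-1)^k\tilde f(t,t)\tilde g_{k+1}(t)$ has no zero on $J$, the function $\tilde x$ exists. It is a combination of $k$ fundamental solutions of Eq.~\eqref{eq:ode}, with coefficients that are smooth in $t'$ by Cramer's rule. So $\tilde r_{-1}$ is smooth and separable. By Eq.~\eqref{eq:init}, $\tilde y_j^{(0,\ell)}(t',t')=0$ for $\ell\le k-2$. Therefore $\tilde r_m=0$ for $m\geq2$, and $\tilde r_1=(-1)^k\tilde g_{k+1}/\tilde h_k$, which is Eq.~\eqref{eq:A}.

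Now fix $t$ and $t'$ in $J$ and put
\[
B(\tau):=\sum_{j=1}^{k+1}\sum_{\ell=0}^{j-1}(-1)^\ell\,\tilde y_j^{(0,\ell)}(t',\tau)\,\tilde f^{(j-1-\ell,0)}(\tau,t).
\]
Upon differentiation the inner sum telescopes, which gives Lagrange's identity
\[
\dot B(\tau)=\sum_{j=0}^{k+1}\Big(\tilde y_j(t',\tau)\tilde f^{(j,0)}(\tau,t)-(-1)^j\tilde y_j^{(0,j)}(t',\tau)\tilde f(\tau,t)\Big).
\]
The first terms add up to zero by Eq.~\eqref{eq:L}, so $\dot B(\tau)=-\tilde r_{-1}(t',\tau)\tilde f(\tau,t)$. At $\tau=t'$ we set $m=j-1-\ell$, and at $\tau=t$ we expand $\tilde y_j^{(0,\ell)}$ by Leibniz's rule. This gives
\[
B(t')=\sum_{m=0}^k\tilde r_m(t')\tilde f^{(m,0)}(t',t),\qquad
B(t)=\sum_{m=0}^k\tilde h_m(t)\tilde x^{(0,m)}(t',t)=0 .
\]
Hence the equality $B(t')-\int_t^{t'}\dot B(\tau)\dd\tau=B(t)$ is Eq.~\eqref{eq:B}.
\end{proof}

The version with $t$ and $t'$ interchanged follows by applying the theorem to $f(-t,-t')$, because this substitution reverses the order of the factors in Eq.~\eqref{eq:product}.

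\begin{remark}[Signs]
The preprint version of \cite{GP} has $+1/\tilde h_k$ in Eq.~\eqref{eq:init} and $(-1)^j$ in $\tilde r_m$ for $m\ge0$. For $f=\Theta$ and $L=\delta''$, those signs give $-\delta'$, whereas $\Theta^{\ast-1}=\delta'$. They come from a slip in the rule for $f\ast\delta^{(j)}$, which the same authors state correctly in \cite[Eq.~(11b)]{GPTri}.
\end{remark}

\begin{remark}[Domain]
In \cite{GP}, $\tilde f(t,t)$ is only assumed not to vanish identically. The proof there discards the zeros of $\tilde f(t,t)\tilde g_{k+1}(t)$, and the inverse is said to exist almost everywhere. Theorem~\ref{thm:main} applies on every interval that remains once these zeros are removed. If the zeros are isolated, such intervals cover almost all of $I$. We make no claim when a zero lies between $t$ and $t'$, and Example~\ref{ex:zero} shows that an inverse need not exist there.
\end{remark}

\begin{example}
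Take $\tilde f(t',t)=t'-2t$ and $L=\delta''$, as in \cite[Example~2.3]{GP}, and let $J=(0,\infty)$. Then $\tilde h_0=1$ and $\tilde h_1=t$, so $\tilde x=-1/t$ and
\[
f^{\ast-1}=-\frac{2}{t^3}\Theta-\frac1{t'^2}\delta-\frac1{t'}\delta'.
\]
As a check, the integral in Eq.~\eqref{eq:B} equals $2/t'-2t/t'^2$, which cancels the other two terms.
\end{example}

\begin{example}\label{ex:zero}
The polynomial $\tilde f(t',t)=t^2-(t'-t)$ is annihilated by $\delta''$, and $\tilde f(t,t)$ vanishes only at $0$. Let $\phi(t)=e^{-1/t}$ for $t>0$ and $\phi(t)=0$ otherwise, and let $u=\dot\phi$. Then $t^2u=\phi$, and an integration by parts gives
\[
(f\ast u)(t')=\int_0^{t'}\phi(t)\dd t-\int_0^{t'}(t'-t)\dot\phi(t)\dd t=0 .
\]
So $f$ is not injective on $C_+(J)$ when $0$ is interior to $J$, and it has no left inverse there, whatever singularities one allows in its kernel.
\end{example}

\subsection{$\ast$-inverses of separable functions}\label{sec:separable}
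In \cite[Corollary~2.1]{GP}, separable functions are reached by building $L$ from a Wronskian. Lemma~\ref{lem:test} lets us bypass $L$, and with it the zeros of the Wronskian. Passing from a separable kernel to a first-order system is a standard device of system theory \cite{Silverman,GK}, which we borrow here.

\begin{corollary}\label{cor:sep}
Let $f=\tilde f(t',t)\Theta$ with $\tilde f$ smooth and separable, and let $J$ be an interval on which $\tilde d(t):=\tilde f(t,t)$ has no zero. Then $f$ has a two-sided $\ast$-inverse on $J$, of the form $\tilde r_{-1}\Theta+\tilde r_0\delta+\tilde r_1\delta'$. Every subinterval of $J$ contains an interval on which this inverse is given by Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Write $\tilde f(t',t)=\b a(t')\b b(t)$ with a smooth row vector $\b a$ and a smooth column vector $\b b$, so that $\tilde d=\b a\b b$. Put $\tilde r_1:=1/\tilde d$, which gives Eq.~\eqref{eq:A}, and $\tilde r_0:=-\dot{\b a}\b b/\tilde d^{\,2}$. Let the row vector $\b\psi(t',t)$ solve the linear system in $t$
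\[
\b\psi^{(0,1)}(t',t)=-\b\psi(t',t)\,\frac{\dot{\b b}(t)\b a(t)}{\tilde d(t)},\qquad
\b\psi(t',t')=\tilde r_1(t')\dot{\b a}(t')+\tilde r_0(t')\b a(t'),
\]
and put $\tilde r_{-1}(t',t):=\b\psi(t',t)\dot{\b b}(t)/\tilde d(t)$. Expressing $\b\psi$ through a fundamental matrix shows that $\tilde r_{-1}$ is smooth and separable. The scalar $\b\psi(t',t)\b b(t)$ has $t$-derivative $-\b\psi\dot{\b b}+\b\psi\dot{\b b}=0$ and vanishes at $t=t'$, so it is zero. Since $\tilde r_{-1}(t',\tau)\b a(\tau)=-\b\psi^{(0,1)}(t',\tau)$, the left-hand side of Eq.~\eqref{eq:B} is
\[
\Big(\b\psi(t',t')-\int_t^{t'}\b\psi^{(0,1)}(t',\tau)\dd\tau\Big)\b b(t)=\b\psi(t',t)\b b(t)=0 .
\]
Lemma~\ref{lem:test} now gives the first claim.

For the second, take a subinterval and the least $k$ such that $\b a,\dot{\b a},\dots,\b a^{(k+1)}$ are linearly dependent at each of its points. We have $k\geq0$, because $\b a$ has no zero. The vectors $\b a,\dots,\b a^{(k)}$ are independent at some point, hence on a smaller interval. There Cramer's rule gives smooth $\tilde g_j$ with $\b a^{(k+1)}+\sum_{j=0}^k\tilde g_j\b a^{(j)}=0$. Thus Theorem~\ref{thm:main} applies with $\tilde g_{k+1}=1$, and the two inverses agree by uniqueness.
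\end{proof}

\begin{remark}[Functions that vanish on the diagonal]
Let $\tilde f$ be smooth and separable on $J\times J$. Suppose that there is an $n$ with $\tilde f^{(n,0)}(t,t)\not\equiv0$, and take the least one. Differentiating $f\ast u$ repeatedly gives $\delta^{(n)}\ast f=\tilde f^{(n,0)}\Theta$, and $\delta^{(n)}$ is bijective on $C_+(J)$. By Corollary~\ref{cor:sep},
\[
f^{\ast-1}=\big(\tilde f^{(n,0)}\Theta\big)^{\ast-1}\ast\delta^{(n)}
\]
on every subinterval where $\tilde f^{(n,0)}(t,t)$ has no zero. This is the reduction of \cite[Remarks~2.1 and~2.2]{GP}.

It applies whenever $\tilde f\not\equiv0$ on $J\times J$ satisfies Eq.~\eqref{eq:L} and $\tilde g_{k+1}$ has no zero on $J$. Indeed, expanding $\tilde f(\cdot,t)$ in a fundamental system of $L$ shows that $\tilde f$ is separable, and uniqueness for the initial value problem shows that some $n\le k$ works. It also applies to every nonzero real-analytic separable $\tilde f$, and the excluded zeros are then isolated.

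Being smooth, separable and nonzero is not enough on its own. If the support of $\tilde b$ lies strictly to the left of that of $\tilde a$, then $f=\tilde a(t')\tilde b(t)\Theta$ satisfies $f\ast f=0$, and so is invertible on no interval.
\end{remark}

\section{Consequence for the Green's function inverse problem}\label{sec:green}
This problem, considered in \cite[\S3]{GP}, asks for an operator $D_G$ having a prescribed fundamental solution $G$. Let $G=\tilde G(t',t)\Theta$ with $\tilde G$ smooth and separable, and suppose that $\tilde G(t,t)$ has no zero on $J$. Corollary~\ref{cor:sep} gives $G^{\ast-1}\ast G=\delta$ on $J$. For $u\in C_+(J)$ vanishing to the left of $s$, the required operator is therefore
\[
(D_Gu)(t')=\frac{\dot u(t')}{\tilde G(t',t')}-\frac{\tilde G^{(1,0)}(t',t')}{\tilde G(t',t')^2}\,u(t')+\int_s^{t'}\tilde r_{-1}(t',\tau)u(\tau)\dd\tau .
\]
Its differential part has order one, however many terms $\tilde G$ has.

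\section{Conclusion}
On an interval where neither $\tilde f(t,t)$ nor the leading coefficient of $L$ vanishes, the $\ast$-inverse formula of Giscard and Pozza is Lagrange's identity integrated from $t$ to $t'$. The integrand gives the $\Theta$ part of the inverse, the upper endpoint gives its $\delta$ part, and the lower endpoint gives the differential equation for $\tilde x$. Uniqueness for linear differential equations then makes the inverse two-sided. For smooth separable functions, only the condition on $\tilde f(t,t)$ is needed.

\end{document}
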